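# Sequential Persuasion Using Coarse Experiments: A Worst-Case Threshold at log log n Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment is $K$-coarse if it sorts the states into at most $K$ classes and emits a signal whose distribution depends only on the class. With a single such experiment, a sender needs $K=n$ to secure a positive fraction of the Bayesian persuasion value on all instances with $n$ states. We study a sender who may take any number of them, choosing the classes and signal distributions adaptively, in the sequential model of Ni, Shen and Tang.

For every fixed $\rho\in(0,1)$, we prove that $\Theta(\log\log n)$ classes are necessary and sufficient to secure a $\rho$ fraction of the unconstrained optimum on all instances with at most $n$ states and nonnegative sender utility. The worst-case fraction therefore tends to $1$ when $K/\log\log n\to\infty$, and to $0$ when $K/\log\log n\to0$. If the sender's utility is a $1$-Lipschitz function of the belief in total variation, the dependence on $n$ disappears. The worst-case additive loss over all finite state spaces is then $\Theta(1/K)$, and $O(\log(nK))$ pass/fail experiments achieve this bound.

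## 1 Introduction

In Bayesian persuasion [8], a sender chooses a public experiment about an unknown state, and a receiver acts on the resulting belief. The sender's optimal expected utility is the concave closure of her utility as a function of that belief. Attaining it may require an experiment with a separately calibrated signal distribution for every state.

Ni, Shen and Tang [10] observed that a sender who lacks such an experiment can partly compensate by taking feasible experiments in sequence. For a given instance and feasible set, they characterize her value. Under further assumptions, they also characterize when she attains the concave closure. This raises the question of how weak the experiments can be while still being good enough for *every* persuasion problem.

We study this question for limits on resolution. A $K$-coarse experiment observes only which of $K$ classes contains the state, and reports this through noise of the sender's choice. For $K=2$, it is a yes/no question with a randomized answer. The sender may redraw the classes after each outcome. She can easily reveal the state this way. The difficulty is to reveal the intended information and nothing else, because every intermediate outcome is public.

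We ask three questions:

- How many classes suffice to recover nearly all of the unconstrained value?
- How much can be guaranteed with fewer classes?
- How do the answers change when the utility is Lipschitz in the belief?

Theorem 2 answers the first question. With $n$ states and nonnegative utility, $O(\epsilon^{-1}(\log\log n+\log\epsilon^{-1}))$ classes give a $1-\epsilon$ fraction of the concave closure, provided the number of steps is unrestricted. No continuity is needed, so the result covers receivers who best respond exactly.

Theorem 3 answers the second. It gives instances, with finitely many receiver actions, on which $o(\log\log n)$ classes yield a vanishing fraction of the optimum, however many steps are taken. Together these results give the threshold in Theorem 1, our main result.

Theorem 4 answers the third. For $1$-Lipschitz utilities the worst-case loss is $\Theta(1/K)$. The upper bound uses one fixed set of at most $K$ biased coins for all instances.

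## 2 Related works

The sequential model, and the characterization of its value that we use, come from Ni, Shen and Tang [10]. The characterization is a relative of the fundamental theorem of gambling [3]. Ball and Espín-Sánchez [2] study a sender who picks one feasible experiment and may garble it. In their terms, a $K$-coarse experiment is a garbling of a partition with $K$ cells. Su, Subramanian and Schoenebeck [11] study trials in which some phases are fixed exogenously.

Several works measure the cost of a restriction against the unconstrained optimum. Dughmi, Kempe and Qiang [4] limit the number of messages, and Le Treust and Tomala [9] limit the capacity of the channel. A limit on messages per step is harmless in our setting, since any finite signal can be announced bit by bit. Our restriction concerns what an experiment observes. Jia, Wang and Xu [7] also restrict this, to single independent coordinates of a sum, and prove a tight quadratic guarantee for simultaneous experiments. Bacchiocchi, Cesari and Colomboni [1] determine the price of deterministic interval partitions under a one-dimensional uniform prior. We are not aware of earlier bounds on the resolution needed for sequential persuasion.

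Our constructions borrow familiar tools. Lemma 2 is a form of rejection sampling, as used in channel simulation [5]. Isolating one candidate by random thinning goes back to Valiant and Vazirani [12]. Theorem 4 uses the near-uniformity of hash bits, as in the leftover hash lemma [6] and random binning [13]. The main new ingredients are the reserve function of Lemma 3 and the lower-bound argument of Section 5.

## 3 Preliminary

Let $\Omega$ be a finite set of states and $\mu\in\Delta(\Omega)$ the common prior. We write $[k]=\{1,\dots,k\}$ and $s_+=\max(s,0)$, and $\log$ has base $2$. For a nonnegative vector $x$, $|x|$ is the sum of its coordinates. Products of vectors and inequalities between them are coordinatewise.

### 3.1 Coarse experiments

An experiment at belief $p$ is a finitely supported distribution $(\lambda_j,p_j)_j$ over beliefs, with mean $p$.

**Definition 1.** The experiment is *$K$-coarse* if there are a partition of $\Omega$ into at most $K$ classes and functions $t_j:\Omega\to[0,1]$, constant on each class, such that $\sum_jt_j=1$ and $\lambda_jp_j=p\,t_j$. The feasible set $F_K$ consists of all $K$-coarse experiments.

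Here $t_j(\omega)$ is the probability of outcome $j$ in state $\omega$.

### 3.2 Sequential persuasions and utilities

The sender obtains $v(p)$ if the receiver's final belief is $p$. Throughout, $v$ is bounded, nonnegative and upper semicontinuous. Its concave closure $\hat v(\mu)$ is attained by an experiment with at most $|\Omega|$ outcomes [8].

A $T$-step sequential persuasion takes $T$ experiments from $F_K$, each chosen according to the earlier outcomes. Let $v_T(\mu)$ be the supremum of the expected utility over these procedures, and let $v_\infty=\sup_Tv_T$. Public randomization does not increase these values, since the sender can fix its best realization.

**Lemma 1** ([10, Lemma 3 and Theorem 1]). *The function $v_\infty$ is the least function $g\ge v$ such that $g(p)\ge\sum_j\lambda_jg(p_j)$ for every feasible experiment $(\lambda_j,p_j)_j$ at every belief $p$.*

In [10], $v$ is bounded away from zero. Adding a constant to $v$ gives the form above.

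### 3.3 The worst-case guarantee

**Definition 2.** Let $\operatorname{ratio}(K,n)$ be the infimum of $v_\infty(\mu)/\hat v(\mu)$ over all instances with at most $n$ states, feasible set $F_K$, and $\hat v(\mu)>0$.

**Theorem 1.** *For every $\rho\in(0,1)$, the least $K$ with $\operatorname{ratio}(K,n)\ge\rho$ is $\Theta(\log\log n)$ as $n\to\infty$. The implied constants depend only on $\rho$.*

The two directions are proved in Sections 4 and 5.

### 3.4 Discussion

Multiple steps are essential. Let $\mu$ be uniform, and let $v$ be the indicator of a belief with $n$ distinct coordinates. Then $\hat v(\mu)>0$, but $v_1(\mu)=0$ whenever $K<n$.

The indicator of any finite set of beliefs $\{q_j\}$ arises from a receiver with finitely many actions who breaks ties in the sender's favor. Indeed, $\sum_i\|p-q_i\|_1$ is a maximum of finitely many affine functions of $p$. Make these the receiver's payoffs from actions worth $0$ to the sender. For each $j$, add an action worth $1$ to the sender, whose receiver payoff is an affine function supporting $\sum_{i\ne j}\|p-q_i\|_1$ at $q_j$. This action is a best response exactly at $q_j$.

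## 4 Approximate implementation of optimal Bayesian persuasion

Fix $K\ge2$. For $x\in\mathbb R_+^\Omega$ define $W(x)=|x|\,v_\infty(x/|x|)$, with $W(0)=0$. One can think of $x(\omega)$ as the joint probability of state $\omega$ and some history. The function $W$ is nonnegative and positively homogeneous. By Lemma 1,

$$W(x)\ge W(xt)+W(x(1-t))\tag{1}$$

for every $t:\Omega\to[0,1]$ with at most $K$ values. We first show that outcomes based on different partitions can be combined without loss.

**Lemma 2.** *The function $W$ is nondecreasing. If $t_1,\dots,t_N\ge0$ each take at most $K$ values and $\sum_it_i\le1$, then $W(x)\ge\sum_iW(xt_i)$.*

*Proof.* Applying (1) with $t$ equal to $1$ outside a single state lowers one coordinate of $x$. This proves monotonicity.

For $\delta\in(0,1)$ put $x_i=x\prod_{l\le i}(1-\delta t_l)$, so that $x_i\ge(1-\delta)x$. By (1) and monotonicity,

$$W(x_{i-1})\ge\delta(1-\delta)W(xt_i)+W(x_i).$$

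Summing gives $W(x)\ge\delta(1-\delta)\sum_iW(xt_i)+(1-\delta)W(x)$. Rearrange, divide by $\delta$, and let $\delta\to0$. ∎

We will select an outcome of the optimal experiment by repeatedly thinning a list of candidates, keeping each with probability $1/r$. After rescaling by $r$, the mass needed in a given state changes by a factor that is usually close to $0$, $1$ or $r$. We round this factor up to a small set of values and pay for the rounding from a reserve.

For $r\ge16$ and $\alpha\in(0,1/2]$, define, for $s\in[0,1]$ and $y\in\mathbb R^k_+$,

$$f(s)=\frac s2+\frac12\Big(1+\frac13\log_rs\Big)_+,\qquad \Psi(y)=|y|+\alpha\sum_jy_j\big(1-f(y_j/|y|)\big),$$

with $f(0)=0$ and $\Psi(0)=0$. Then $|y|\le\Psi(y)\le(1+\alpha)|y|$. Write $\lceil s\rceil_\Lambda$ for the least element of a set $\Lambda$ that is at least $s$.

**Lemma 3.** *There is a set $\Lambda\ni0$ of size $O(\alpha^{-1}\log r)$, depending only on $\alpha$ and $r$, with the following property. Let $y\in\mathbb R_+^k$ be nonzero, and let $S\subseteq[k]$ contain each index independently with probability $1/r$. Then*

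$$\mathbb E\left\lceil\frac{r\,\Psi(y1_S)}{\Psi(y)}\right\rceil_\Lambda\le1+\frac2r .$$

The proof is in Appendix A.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\epsilon\in(0,1)$, and suppose that $\hat v(\mu)$ is attained by an experiment with $k$ outcomes. If*

$$K\ge\frac{C_0}\epsilon\log\frac{\log(4k)}{\epsilon},$$

*then $v_\infty(\mu)\ge(1-\epsilon)\hat v(\mu)$.*

*Proof.* Let $(\lambda_j,q_j)_{j\in[k]}$ be optimal. Set

$$\alpha=\epsilon/3,\qquad T=\lceil\log(3k/\epsilon)\rceil,\qquad r=16T/\epsilon.$$

For a suitable $C_0$ we have $K\ge|\Lambda|$. For $Q\subseteq[k]$ define a vector $\Psi_Q$ by

$$\Psi_Q(\omega)=\Psi\big((\lambda_jq_j(\omega)\,\mathbb I[j\in Q])_{j\in[k]}\big).$$

Thus $\Psi_{[k]}\le(1+\alpha)\mu$ and $\Psi_{\{j\}}=\lambda_jq_j$.

Fix $Q$. For each $S\subseteq[k]$ let

$$t_S(\omega)=\frac{\Pr[S]}{1+2/r}\left\lceil\frac{r\,\Psi_{Q\cap S}(\omega)}{\Psi_Q(\omega)}\right\rceil_\Lambda,$$

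with $t_S(\omega)=0$ if $\Psi_Q(\omega)=0$. Each $t_S$ takes at most $K$ values, and $\sum_St_S\le1$ by Lemma 3. Lemma 2 gives

$$W(\Psi_Q)\ge\frac{r}{1+2/r}\,\mathbb E\,W(\Psi_{Q\cap S}).$$

Iterate this $T$ times, starting from $Q=[k]$. The final set equals $\{j\}$ with probability $r^{-T}(1-r^{-T})^{k-1}$. Since $W\ge0$ and $v_\infty\ge v$,

$$(1+\alpha)v_\infty(\mu)\ge(1+2/r)^{-T}(1-kr^{-T})\sum_j\lambda_jv(q_j).$$

Hence $v_\infty(\mu)\ge(1-\epsilon/3)^2(1-\epsilon/8)\hat v(\mu)\ge(1-\epsilon)\hat v(\mu)$. ∎

The proof uses feasibility only through (1), so pass/fail experiments are enough.

## 5 Necessity of log log n classes

We now prove a matching lower bound.

**Theorem 3.** *For each integer $M\ge2$ there is an instance with $\log\log|\Omega|\le6M+O(1)$, in which $v$ is the indicator of a finite set and $\hat v(\mu)=1$. These instances have the following property. For every $\rho\in(0,1)$ there are $c>0$ and $M_0$ such that $v_\infty(\mu)\le\rho$ whenever $M\ge M_0$ and $K<cM$.*

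We will view each state as a gambler who must cover a liability on every successful history. In each step, the gamblers' wealth multipliers take at most $K$ values. The differences between $K$ numbers occupy only $O(K)$ dyadic scales. We show that the sender needs each of $M$ scales for a constant share of the process.

### 5.1 The instances

Let $L=4^M$ and $J=\mathbb F_2^{2L}$. An *atom* is a pair $a=(C,b)$, where $C$ is an affine subspace of $J$ of codimension $\ell\in\{L+1,\dots,2L\}$, and $b\in\{M+1,\dots,2M\}$. A *state* is a set $\omega$ of atoms with

$$\|\omega\|:=\sum_{(C,b)\in\omega}2^{-b}\le2 .$$

Every subset of a state is a state. There are $2^{O(L^2)}$ atoms, and a state contains at most $2L$ of them. Therefore $|\Omega|\le2^{O(L^3)}$, as required.

For $j\in J$ define

$$g_j(\omega)=1+\sum_{(C,b)\in\omega}2^{\ell-b}\,\mathbb I[j\in C].$$

Translations of $J$ permute the states, and they permute the functions $g_j$ transitively. So $N=\sum_\omega g_j(\omega)$ does not depend on $j$. The beliefs $q_j=g_j/N$ are distinct, because singletons are among the subspaces $C$. Let $\mu$ be their average, so $\mu(\omega)=(1+\|\omega\|)/N$. Let $v$ be the indicator of $\{q_j:j\in J\}$. Then $\hat v(\mu)=1$.

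The analysis uses an auxiliary distribution. Draw $\ell$ uniformly from its range, and then draw $C$ uniformly among the affine subspaces of codimension $\ell$. Write $\Pr[C]$ for the resulting probability. For $a=(C,b)$ put

$$\pi_a=2^b\Pr[C]/M\le1/2.$$

Let $\Pi$ be the law of a random set containing each atom $a$ independently with probability $\pi_a$. Under $\Pi$, $\|\omega\|$ has mean $1$ and variance at most $2^{-M-1}$. Hence

$$\Pi\big(1/2\le\|\omega\|\le2\big)\ge1/2.\tag{2}$$

For $w\in\Delta(J)$ let $Y_C(w)=2^\ell w(C)$. Its mean over the random $C$ is $1$. The next lemma, proved in Appendix B, improves on Markov's inequality by a factor of order $L$.

**Lemma 4.** *For every $w\in\Delta(J)$ and $\lambda\ge2$, we have $\Pr[Y_C(w)>\lambda]\le10/(L\lambda)$.*

### 5.2 From persuasion to hedging

Write $\mathbb E_t$ for conditional expectation at time $t$.

**Lemma 5.** *Suppose that a finite-step sequential persuasion using $F_K$ has expected utility at least $\rho$. Then, on a finite filtered probability space with some horizon $T$, there are adapted processes $w_t\in\Delta(J)$, $X_t:\Omega\to[1,\infty)$ and $m_t:\Omega\to(0,\infty)$ such that:*

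1. *$w_t$ is a martingale, $w_0$ is uniform, and $w_T$ is a point mass;*
2. *$X_0\le3/\rho$, $X_t\ge\sum_jw_t(j)g_j$, and $X_t$ is nondecreasing under inclusion of states;*
3. *$X_{t+1}\le m_{t+1}X_t$, each realization of $m_{t+1}$ takes at most $K$ values, and $\mathbb E_tm_{t+1}(\omega)=1$ for every $\omega$.*

*Proof.* Add a first step that publicly draws a uniform translation of $J$, and then run the translated procedure. Conditional on success, the index $j$ of the final belief is now uniform. Our probability space is the set of histories, conditioned on success.

For a history $u$, let $x_u(\omega)$ be the joint probability of $\omega$ and $u$. Let $\alpha_u$ be the probability of passing through $u$ and succeeding. We keep only histories with $\alpha_u>0$. Let $w_u$ be the law of the final index given $u$ and success. This gives (1) of the lemma.

Summing over successful continuations shows that $x_u\ge\alpha_u\sum_jw_u(j)q_j$. Thus $\bar X_u=Nx_u/\alpha_u$ is at least $1$. It equals $g_j$ at a leaf with index $j$, and it is at most $3/\rho$ at the root.

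Let $u'$ be a child of $u$, reached by an outcome with likelihood $t_{u'}$. Its conditional probability is $\alpha_{u'}/\alpha_u$. The ratio $\bar X_{u'}/\bar X_u=t_{u'}\alpha_u/\alpha_{u'}$ is positive, and depends only on the class $P$ of the state in the partition used at $u$. Its conditional mean is at most $1$. Divide the ratio by this mean, and call the result $m_{u'}(P)$.

Set $X_u=\bar X_u$ at the leaves, and define backwards

$$X_u(\omega)=\min_P\max_{u'}\frac{X_{u'}(\omega)}{m_{u'}(P)} .$$

Each $g_j$ is nondecreasing under inclusion, so each $X_u$ is too. Choosing the class that contains $\omega$ shows inductively that $X_u\le\bar X_u$. Assigning to each $\omega$ the multipliers of a minimizing class gives part 3. Consequently $X_t(\omega)$ is a supermartingale, which gives $X_t\ge\sum_jw_t(j)g_j$. ∎

For $a=(C,b)$ put $y_{a,t}=2^{-b}Y_C(w_t)$. This is a nonnegative martingale starting at $2^{-b}$, and

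$$X_t(\omega)\ge1+\sum_{a\in\omega}y_{a,t},\qquad\sum_a\pi_ay_{a,t}=1.\tag{3}$$

### 5.3 Every scale must be served

Write $\langle s\rangle=\min(s^2,|s|)$ and $B(s)=e^s-1-s$. We use the elementary bounds

$$B(s)\ge\langle s\rangle/3,\qquad m-1-\ln m\ge\langle m-1\rangle/4,\qquad \lambda\langle s\rangle\le\langle\lambda s\rangle\le\lambda^2\langle s\rangle\quad(\lambda\ge1).$$

The following function overprices small liabilities and prices large ones at face value. It is constructed in Appendix C.

**Lemma 6.** *For each $\rho\in(0,1)$ there are $Z>1$, $\delta\in(0,1)$ and a $C^2$ function $\Theta$ on $[0,\infty)$ such that*

$$\Theta(z)\ge z\text{ everywhere},\qquad\Theta(z)=16z/\rho\text{ on }[0,1],\qquad\Theta(z)=z\text{ on }[Z,\infty).$$

*Moreover, for $0\le z<Z$ and $z'\ge0$, write $d=z'-z$ and $d_\Theta=\Theta(z')-\Theta(z)$. Then*

$$B(\zeta)\ge\Theta'(z)d-d_\Theta\quad\text{whenever}\quad|\zeta-d_\Theta|\le\delta|d|\ \text{ or }\ |\zeta-d_\Theta|\ge|d|/\delta .$$

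For any move from $z\ge0$ to $z'\ge0$, call $\Theta'(z)d-d_\Theta$ its *cost*. Call the move *active* if $z<Z$ and $\max(z,z')>1$. Inactive moves have nonpositive cost. Put $\kappa(z,z')=\langle z'-z\rangle$ for active moves, and $\kappa(z,z')=0$ otherwise.

Every nonnegative martingale $(z_t)$ satisfies

$$\mathbb E\sum_t\kappa(z_t,z_{t+1})\le3e^Zz_0.\tag{4}$$

Indeed, the tangent to $1-e^{-z}$ at $z$ exceeds the function at $z'$ by $e^{-z}B(z-z')\ge e^{-Z}\kappa(z,z')/3$. Take expectations, sum over time, and use $0\le1-e^{-z}\le z$.

We now fix the remaining constants, which depend only on $\rho$. Since $\Theta'$ and $\Theta''$ are bounded, there is $A\ge1$ such that:

- every move has cost at most $A\kappa(z,z')$;
- $e^{\Theta(z)-z}-1\le Az$ for all $z\ge0$;
- $2e^{\Theta(z)}\le A$ for $z\le Z$.

Choose $R\ge e^A$ with $A^2(e^{-R}+e^A/R)\le e^{-Z}/12$. Put $I=20\cdot2^{-M}$, and assume that $M$ is large enough that

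$$2^{L-2M}\ge Z,\qquad A^3I\le e^{-Z}/12,\qquad A^2(4R/\delta)^2I\le1/4.\tag{5}$$

Let $U(x)=x+\ln x$.

**Definition 3.** Atom $a$ is *served* in the step from $t$ to $t+1$ if $m_{t+1}$ takes two values $m,\tilde m$ with

$$\frac{\delta}{4R}\,|y_{a,t+1}-y_{a,t}|<|U(\tilde m)-U(m)|<\frac2\delta\,|y_{a,t+1}-y_{a,t}|.$$

**Lemma 7.** *For every $\beta\in\{2,4,\dots,2^M\}$, the processes of Lemma 5 satisfy*

$$\mathbb E\sum_t\ \sum_{a\text{ served}}\pi_a\,\kappa(\beta y_{a,t},\beta y_{a,t+1})\ge\frac{\beta}{2A^2}.$$

*Proof.* Put $z_{a,t}=\beta y_{a,t}$. Call an atom active in a step if its move is active. Let

$$\mathcal K_t=\sum_a\pi_a\kappa(z_{a,t},z_{a,t+1}),$$

and let $\mathcal S_t$ be the same sum over served atoms. By (3) and (4), $\mathbb E\sum_t\mathcal K_t\le3e^Z\beta$.

By Lemma 4, at every time,

$$\sum_{a:\,z_{a,t}>1}\pi_a=\sum_b\frac{2^b}M\Pr\big[Y_C(w_t)>2^b/\beta\big]\le\frac{10\beta}L .$$

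Hence in every realization of every step, $\sum_{a\text{ active}}\pi_a\le I$.

*Step 1: a potential.* Define

$$H_t(\omega)=\sum_{a\in\omega}\Theta(z_{a,t})-\beta U(X_t(\omega)),\qquad\Phi_t=\ln\sum_{\omega\in\Omega}\Pi(\omega)e^{H_t(\omega)}.$$

By (3),

$$H_t(\omega)\le\sum_{a\in\omega}\big(\Theta(z_{a,t})-z_{a,t}\big)-\beta\ln X_t(\omega).\tag{6}$$

At time $T$, each $z_{a,T}$ is either $0$ or at least $2^{L-2M}\ge Z$. So $\Phi_T\le0$.

At time $0$, each $z_{a,0}$ is at most $1$, and $U(X_0)\le6/\rho$. So $H_0(\omega)\ge2\beta$ whenever $\|\omega\|\ge1/2$. By (2), $\Phi_0\ge2\beta-\ln2\ge\beta$.

We will show that, whenever $\Phi_t\ge0$,

$$\mathbb E_t\Phi_{t+1}\ge\Phi_t-\mathbb E_t\Big[\frac{e^{-Z}}6\mathcal K_t+A^2\mathcal S_t\Big].\tag{7}$$

The process $(\Phi_t)_+$ then satisfies (7) at all times. Summing gives $\beta\le\beta/2+A^2\,\mathbb E\sum_t\mathcal S_t$, which is the lemma.

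*Step 2: the tilted distribution.* Fix a history at time $t$ with $\Phi_t\ge0$, and write $X=X_t$. Define a probability distribution on $\Omega$ by $\nu(\omega)=\Pi(\omega)e^{H_t(\omega)-\Phi_t}$. By (6), independence under $\Pi$, and (3),

$$\nu(X>R)\le R^{-\beta}\prod_a(1+A\pi_az_{a,t})\le(e^A/R)^\beta\le e^A/R.\tag{8}$$

Now fix an outcome of the next step. A *pair* $(\omega,a)$ consists of a state $\omega$ and an active atom $a\notin\omega$ such that $\omega+a:=\omega\cup\{a\}$ is a state. Put $D=X(\omega+a)-X(\omega)$. Monotonicity of $X$ gives $D\ge0$. Since $z_{a,t}<Z$,

$$\nu(\omega+a)\le\frac{\pi_a}{1-\pi_a}e^{\Theta(z_{a,t})-\beta D}\nu(\omega)\le A\pi_ae^{-\beta D}\nu(\omega).\tag{9}$$

In particular, the states containing an active atom have total $\nu$-probability at most $AI$.

*Step 3: the drift.* Write $m=m_{t+1}$. Define $H'$ and $\Phi'$ like $H_{t+1}$ and $\Phi_{t+1}$, with $mX$ in place of $X_{t+1}$. Then $\Phi'\le\Phi_{t+1}$. Let

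$$\zeta=H'-H_t-(\Phi'-\Phi_t).$$

Since $\mathbb E_\nu e^\zeta=1$, we have $\Phi'-\Phi_t=\mathbb E_\nu[H'-H_t]+\mathbb E_\nu B(\zeta)$.

Let $d_a=z_{a,t+1}-z_{a,t}$, and let $c_a$ be the cost of this move. Both $d_a$ and $m(\omega)-1$ have conditional mean zero. Therefore

$$\mathbb E_t[H'(\omega)-H_t(\omega)]=\mathbb E_t\Big[\beta\big(m(\omega)-1-\ln m(\omega)\big)-\sum_{a\in\omega}c_a\Big].$$

Inactive moves have nonpositive cost, so

$$\mathbb E_t\Phi_{t+1}-\Phi_t\ge\mathbb E_t\Big[\mathbb E_\nu B(\zeta)+\tfrac14\mathbb E_\nu\langle m-1\rangle-\sum_{\text{pairs}}\nu(\omega+a)c_a\Big].\tag{10}$$

*Step 4: paying for the pairs.* For a fixed outcome, assign each pair to the first of the following groups that applies.

(i) *The atom $a$ is served.* By (9), these pairs contribute at most $A^2\mathcal S_t$ to the last sum in (10).

(ii) *Either $\beta D>R$, or $X(\omega)>R$, or $\omega$ contains an active atom.* By (8), (9) and the choice of constants, these pairs contribute at most

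$$A^2\big(e^{-R}+e^A/R+AI\big)\mathcal K_t\le e^{-Z}\mathcal K_t/6.$$

(iii) *We have $|\zeta(\omega)|+R|m(\omega)-1|>\delta|d_a|/2$.* Then

$$c_a\le A(4R/\delta)^2\big(\langle\zeta(\omega)\rangle+\langle m(\omega)-1\rangle\big).$$

By (9) and (5), these pairs contribute at most

$$\tfrac14\mathbb E_\nu\langle m-1\rangle+\sum_{\omega\text{ with no active atom}}\nu(\omega)B(\zeta(\omega)).$$

(iv) *All remaining pairs.* Write $m_0=m(\omega)$ and $m_1=m(\omega+a)$, and let $d_\Theta=\Theta(z_{a,t+1})-\Theta(z_{a,t})$. The definition of $\zeta$ gives

$$\zeta(\omega+a)-d_\Theta=\zeta(\omega)-\beta D(m_0-1)-\beta Q,$$

where

$$Q=X(\omega+a)(m_1-m_0)+\ln m_1-\ln m_0 .$$

Because (ii) and (iii) fail, $|\zeta(\omega)-\beta D(m_0-1)|\le\delta|d_a|/2$. Also $1\le X(\omega+a)\le2R$, so

$$|U(m_1)-U(m_0)|\le|Q|\le2R\,|U(m_1)-U(m_0)|.$$

As $a$ is not served, either $\beta|Q|\le\delta|d_a|/2$ or $\beta|Q|\ge2|d_a|/\delta$. In both cases Lemma 6 gives $c_a\le B(\zeta(\omega+a))$.

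The state $\omega+a$ has exactly one active atom, so it determines the pair. Hence this group contributes at most

$$\sum_{\omega\text{ with exactly one active atom}}\nu(\omega)B(\zeta(\omega)).$$

The sums of $\nu B(\zeta)$ in (iii) and (iv) run over disjoint sets of states. Both groups are therefore paid for by the two positive terms in (10). Groups (i) and (ii) give the error terms in (7). ∎

### 5.4 Counting scales

*Proof of Theorem 3.* Suppose that some finite-step sequential persuasion has expected utility at least $\rho$, and that $M$ satisfies (5).

Fix a step, its outcome and a subspace $C$. We bound the number of $b$ for which $(C,b)$ is served. Let $\gamma_i$ be the gaps between consecutive values of $U(m_{t+1})$. There are fewer than $K$ gaps. Put $r_b=2^{-b}|Y_C(w_{t+1})-Y_C(w_t)|$.

If $(C,b)$ is served, then $r_b>0$, and some run of consecutive gaps has sum between $\delta r_b/(4R)$ and $2r_b/\delta$. Hence

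$$1\le\frac{4R}\delta\sum_i\frac{\gamma_i}{r_b}\,\mathbb I\Big[\frac{\gamma_i}{r_b}<\frac2\delta\Big].$$

For each $i$, the sum of these terms over $b$ is geometric and at most $4/\delta$. So at most $16RK/\delta^2$ values of $b$ are served.

Divide the inequality of Lemma 7 by $\beta$ and sum over the $M$ values of $\beta$. Being served does not depend on $\beta$. For each $b$, the ratios $2^b/\beta$ are distinct members of $\{2^i:i\in[2M]\}$. Therefore

$$\frac M{2A^2}\le\frac{16RK}{\delta^2}\sum_C\frac{\Pr[C]}M\sum_{i=1}^{2M}2^i\,\mathbb E\sum_t\kappa\big(2^{-i}Y_C(w_t),2^{-i}Y_C(w_{t+1})\big)\le\frac{96\,e^ZRK}{\delta^2}.$$

The last step uses (4) and $Y_C(w_0)=1$. Thus $K\ge cM$, where $c>0$ depends only on $\rho$. If $K<cM$, every finite-step procedure earns less than $\rho$, so $v_\infty(\mu)\le\rho$. ∎

*Proof of Theorem 1.* For sufficiency, apply Theorem 2 with $\epsilon=1-\rho$ and $k\le n$. For necessity, apply Theorem 3 with $\rho/2$ and $M=\lfloor(\log\log n)/7\rfloor$. For large $n$, that instance has at most $n$ states. ∎

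## 6 Lipschitz utilities

The instances of Section 5 reward the sender only for reaching certain beliefs exactly. If small errors in the belief cost little, the number of states no longer matters. In this section, Lipschitz refers to total variation distance. Other Lipschitz constants follow by scaling.

**Theorem 4.**

1. *For every integer $m\ge1$ there is a set $\Lambda_m\subset[0,1]$ of size $4m+1$ with the following property. Suppose that $v$ is $1$-Lipschitz and that $\hat v(\mu)$ is attained with $k$ outcomes. Then some sequential persuasion with $\lceil\log(km)\rceil$ pass/fail experiments, all of whose pass probabilities lie in $\Lambda_m$, has expected utility at least $\hat v(\mu)-125/m$.*
2. *For every $K$ there is an instance with $4K$ states and a $1$-Lipschitz $v$ with values in $[0,1]$, such that $\hat v(\mu)=1$ and, under $F_K$, $v_\infty(\mu)=1-1/(192000K)$.*

The experiments in part 1 are $(4m+1)$-coarse, so the worst-case additive loss is $\Theta(1/K)$. Part 2 also shows that the factor $1/\epsilon$ in Theorem 2 is necessary. The proof is in Appendix D.

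## A Proof of Lemma 3

Normalize $|y|=1$, discard zero coordinates, and put $\theta=r^{-3}$. The function $f$ is nondecreasing with values in $[0,1]$. It satisfies $f(s)\le\theta$ for $s\le\theta$, and $1-f(s)\le1-s$ for $s\ge1/2$. Define

$$p=\sum_{j\in S}y_j,\qquad\Sigma=\sum_jy_jf(y_j),\qquad\Sigma'=\sum_{j\in S}y_jf(y_j/p).$$

Let $\psi=\Psi(y)\in[1,3/2]$ and $\xi=r\Psi(y1_S)/\psi\in[0,3r/2]$. Then

$$\psi(\xi-1)=(1+\alpha)(rp-1)-\alpha(r\Sigma'-\Sigma).\tag{11}$$

Put

$$G=\mathbb E[r\Sigma']-\Sigma=\sum_jy_j\,\mathbb E\big[f(y_j/p)-f(y_j)\mid j\in S\big].$$

Every difference inside this expectation is nonnegative. By (11), $\mathbb E\xi\le1-\frac23\alpha G$.

*A lower bound on $G$.* Fix $j$ with $y_j>\theta$. Given $j\in S$, Markov's inequality shows that $p-y_j\le2(1-y_j)/r$ with probability at least $1/2$. Consider this event.

- If $y_j\le r^{-1/2}$, then $p\le2r^{-1/2}\le r^{-1/4}$. The logarithmic term of $f$ rises by at least $1/24$.
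- If $y_j>r^{-1/2}$, then $1-y_j/p\le(1-y_j)/2$. The linear term rises by at least $(1-y_j)/4$.

Therefore

$$G\ge\frac1{48}\sum_{j:\,y_j>\theta}y_j(1-y_j).\tag{12}$$

*Distance to $\{0,1,r\}$.* Let $d(\xi)$ be the distance from $\xi$ to this set. We claim that

$$\mathbb E\,d(\xi)\le385G+2/r.\tag{13}$$

First suppose that all $y_j\le1/2$. By (12), $h:=\sum_{y_j>\theta}y_j\le96G$. The coordinates with $y_j\le\theta$ contribute variance at most $r\theta$ to $rp$. Hence $\mathbb E|rp-1|\le2h+1/r$. Also $\Sigma\le h+\theta$ and $\mathbb E|r\Sigma'-\Sigma|\le2\Sigma+G$. Now (11) gives $\mathbb E|\xi-1|\le4h+G/2+2/r$, which implies (13).

Otherwise, say $y_1=1-u>1/2$. By (12), $u\le96G$. Put $p^-=\sum_{j\in S\setminus\{1\}}y_j$. If $1\in S$, then $y_1(1-f(y_1/p))\le p^-$. So for every $S$,

$$0\le\Psi(y1_S)-y_1\mathbb I[1\in S]\le2p^- .$$

Taking $S=[k]$ gives $0\le\psi-y_1\le2u$. It follows that

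$$\big|\xi-r\,\mathbb I[1\in S]\big|\le2rp^-+2ru\,\mathbb I[1\in S].$$

The right side has mean $4u\le384G$, proving (13).

*The set $\Lambda$.* Let $\eta=\alpha/600$. Let $\Lambda$ consist of the numbers $a$ and $a\pm(1+\eta)^i/r$, for $a\in\{0,1,r\}$ and integers $0\le i\le\lceil\log_{1+\eta}r^2\rceil$. Its size is $O(\alpha^{-1}\log r)$, and $\lceil\xi\rceil_\Lambda\le\xi+\eta\,d(\xi)+1/r$. Thus

$$\mathbb E\lceil\xi\rceil_\Lambda\le1-\tfrac23\alpha G+\eta(385G+2/r)+1/r\le1+2/r.\qquad∎$$

## B Proof of Lemma 4

Fix $\ell$. Each point lies in $C$ with probability $2^{-\ell}$. The affine group is doubly transitive, so two distinct points both lie in $C$ with probability

$$\frac{|C|(|C|-1)}{|J|(|J|-1)}\le4^{-\ell}.$$

Call $j$ heavy if $2^\ell w(j)>\lambda$, and light otherwise. The contribution of light points to $Y_C(w)$ has mean at most $1\le\lambda/2$, and variance at most $\sum_{j\text{ light}}2^\ell w(j)^2$. The union bound and Chebyshev's inequality give

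$$\Pr[Y_C(w)>\lambda\mid\ell]\le\sum_{j\text{ heavy}}2^{-\ell}+\frac4{\lambda^2}\sum_{j\text{ light}}2^\ell w(j)^2 .$$

Sum over $\ell$. For each $j$, the two geometric series contribute at most $2w(j)/\lambda$ and $8w(j)/\lambda$. Summing over $j$ and dividing by $L$ proves the lemma. ∎

## C Proof of Lemma 6

Put $\Gamma=16/\rho$, and let $P$ be the quadratic Taylor polynomial of $e^{\Gamma z}$ at $z=1$. Let $\chi$ be a smooth convex function with $\chi(s)=|s|$ for $|s|\ge1$. Then $\chi(s)\ge|s|$ and $|\chi'|\le1$. Define

$$E(z)=\begin{cases}e^{\Gamma z},&0\le z\le1,\\[2pt] \frac12\big(P(z)+e^z+\chi(P(z)-e^z)\big),&z\ge1.\end{cases}$$

Just to the right of $1$ we have $E=P$, so $E$ is $C^2$. We have $E(z)\ge e^z$ everywhere, with equality for all $z$ beyond some $Z>1$. On $[1,\infty)$, $E''$ is at least a convex combination of $P''$ and $e^z$. Hence $E''\ge1$ everywhere.

Set $\Theta=\ln E$. Its first two derivatives are bounded. So there is $A_0\ge1$ such that $|d_\Theta|\le A_0|d|$ and $c:=\Theta'(z)d-d_\Theta\le A_0\langle d\rangle$. We take $\delta\le1/(4A_0)$.

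If $|\zeta-d_\Theta|\ge|d|/\delta$, then $|\zeta|\ge3A_0|d|$. Hence $B(\zeta)\ge A_0\langle d\rangle\ge c$.

Now suppose that $|\zeta-d_\Theta|\le\delta|d|$. Since $z<Z$, we have $d_\Theta\ge d-\max_{[0,Z]}\Theta$. Thus there is $d_0\ge Z$, independent of $\delta$, such that $d\ge d_0$ implies $\zeta\ge d/2$ and

$$B(\zeta)\ge d^2/8\ge A_0d\ge c.$$

In the remaining case $|d|\le d_0$, because $d>-Z$. Here

$$B(d_\Theta)-c=\frac{E(z')-E(z)-E'(z)d}{E(z)}\ge\frac{d^2}{2\max_{[0,Z]}E}.$$

On bounded sets $|B'(s)|=O(|s|)$. So $|B(\zeta)-B(d_\Theta)|\le A_1\delta d^2$, with $A_1$ independent of $\delta$. For sufficiently small $\delta$, this gives $B(\zeta)\ge c$. ∎

## D Proof of Theorem 4

**Part 1.** Given $p\in[0,1]$, let $a$ be a nearest point of $\{0,\frac12,1\}$, and write $|p-a|=s^4/4$ with $s\in[0,1]$. Round $p$ towards $a$, to the point $\bar p$ at distance $(\lfloor ms\rfloor/m)^4/4$ from $a$. The possible values of $\bar p$ form a set $\Lambda_m$ of size $4m+1$, and $|\bar p-p|\le s^3/m$.

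We have $p(1-p)\ge3/16$ if $a=\frac12$, and $p(1-p)\ge\frac34|p-a|$ otherwise. Hence

$$\frac{(\bar p-p)^2}{p(1-p)}\le\frac{32}{3m^2}\,\psi(p),\qquad\psi(p):=\min\Big\{\sqrt2\,|2p-1|^{3/2},\ \sqrt{\min(p,1-p)}\Big\}.\tag{14}$$

The left side is read as $0$ at $p\in\{0,1\}$.

Let $(\lambda_j,q_j)_{j\in[k]}$ be an optimal experiment, with random outcome $j^*$. Let $T=\lceil\log(km)\rceil$. In step $t\le T$, publicly draw a uniformly random function $h_t:[k]\to\{0,1\}$.

The *ideal* procedure announces $h_t(j^*)$. Let $P_j$ be its conditional probability that $j^*=j$, given the state and the earlier public history. It announces $1$ with conditional probability $p_t=\sum_{j:h_t(j)=1}P_j$. The *actual* procedure announces $1$ with probability $\bar p_t$. Since rounding fixes $0$ and $1$, the actual law is absolutely continuous with respect to the ideal law. At impossible combinations of state and history, we use any element of $\Lambda_m$.

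Averaging over $h_t$ gives

$$\mathbb E_{h_t}\psi(p_t)\le2\sum_jP_j\sqrt{\min(P_j,1-P_j)}.\tag{15}$$

If all $P_j\le1/2$, this follows from $\mathbb E|2p_t-1|^{3/2}\le(\sum_jP_j^2)^{3/4}\le\sum_jP_j^{3/2}$. If some $P_j>1/2$, it follows from $\min(p_t,1-p_t)\le1-P_j$.

Under the ideal law, let $O_t=(1-P_{j^*})/P_{j^*}$ before step $t$. By (15),

$$\mathbb E\psi(p_t)\le2\,\mathbb E\sqrt{\min(O_t,1/O_t)}.$$

Given the state and $j^*$, each rival outcome survives a step with probability $1/2$. Thus $O_t$ is nonincreasing and halves in conditional expectation. By Markov's inequality, $O_{t+1}\le\frac34O_t$ with conditional probability at least $1/3$. So the expected time that $O_t$ spends in each interval $((3/4)^{i+1},(3/4)^i]$, $i\in\mathbb Z$, is at most $3$. Therefore

$$\mathbb E\sum_t\psi(p_t)\le\frac{12}{1-\sqrt{3/4}}<90.\tag{16}$$

Let $Z_t$ be the likelihood ratio of the actual law to the ideal law, for the state and the first $t$ public steps. For a nonnegative random variable $\xi$ with mean $1$, and any $z\ge0$,

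$$\mathbb E(1-z\xi)_+^2\le(1-z)_+^2+\operatorname{Var}\xi .$$

For $z\le1$, this follows by expanding $(1-z\xi)^2$. For $z>1$, use $(1-z\xi)_+\le|1-\xi|$.

The conditional variance of the factor taking $Z_{t-1}$ to $Z_t$ is the left side of (14). By (16), $\mathbb E(1-Z_T)_+^2\le960/m^2$. So the total variation distance between the two laws, which equals $\mathbb E(1-Z_T)_+$, is at most $31/m$.

Shift $v$ so that it takes values in $[0,1]$. Then $x\mapsto|x|\,v(x/|x|)$ is $2$-Lipschitz in the $\ell_1$ norm. Summing over public histories, the expected utilities of the two procedures differ by at most $124/m$.

In the ideal procedure, no rival of $j^*$ survives with probability at least $1-k2^{-T}\ge1-1/m$. The final belief is then $q_{j^*}$. So the actual procedure earns at least $\hat v(\mu)-125/m$. Some fixed choice of $h_1,\dots,h_T$ does at least as well.

**Part 2.** Let $n=4K$, let $\mu$ be uniform on $[n]$, and put $a_i=(2i-1-n)/n$. For a belief $p$ define

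$$x_i=np_i,\qquad\theta=2\sum_i\operatorname{sgn}(a_i)p_i,\qquad e_i=x_i-1-\theta a_i .$$

Set $\lambda=1/(30n)$ and $\gamma=\lambda/200$. Let $\phi(e)=e^2/(4\lambda)$ for $|e|\le2\lambda$, and $\phi(e)=|e|-\lambda$ otherwise. Define

$$G=\frac1n\sum_i\phi(e_i),\qquad G_1=G+\gamma(1-4\theta^2),\qquad v=1-\tfrac18\max(G_1,2G).$$

Both $\theta$ and $G$ are $4$-Lipschitz, and $|\theta|\le2$. So $v$ is $1$-Lipschitz. It attains its maximum value $1$ at the two beliefs $(1\pm a/2)/n$, whose average is $\mu$. Hence $v$ takes values in $[0,1]$ and $\hat v(\mu)=1$. Also $v(\mu)=1-\gamma/8=1-1/(192000K)$.

By Lemma 1, it remains to show that no $K$-coarse experiment lowers the expectation of $\max(G_1,2G)$. At beliefs with $2G\ge G_1$, this follows from convexity of $G$.

At any other belief, $|\theta|<1/2$ and $G<\gamma$. Call state $i$ good if $|e_i|\le\lambda$. All but at most $n/50$ states are good. For a good state, $x_i\ge2/5$, and $a_i/x_i$ is within $5\lambda$ of $a_i/(1+\theta a_i)$. The function $a/(1+\theta a)$ has derivative at least $4/9$ on $[-1,1]$. So the numbers $a_i/x_i$ for distinct good states differ by more than $1/(2n)$.

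Consider an outcome that multiplies each $x_i$ by a factor $u_i$, constant on classes, and changes $\theta$ by $\Delta$. It changes $e_i$ by

$$x_i\big(u_i-1-\Delta\,a_i/x_i\big).$$

In each class, the bracket has absolute value below $|\Delta|/(4n)$ for at most one good state. So for at least $n/2$ good states, $e_i$ changes by at least $3\lambda|\Delta|$ in absolute value.

Since $|\Delta|\le5/2$, for each such state the new value of $\phi$ exceeds its tangent approximation at $e_i$ by at least

$$\frac{\min(3\lambda|\Delta|,\lambda)^2}{4\lambda}\ge\frac{\lambda\Delta^2}{25}.$$

For the other states this excess is nonnegative. The linear terms vanish in expectation, so the expectation of $G$ rises by at least $4\gamma\,\mathbb E\Delta^2$. The expectation of $\theta^2$ rises by exactly $\mathbb E\Delta^2$. Thus the expectation of $G_1$ does not fall, and neither does that of $\max(G_1,2G)$. We conclude that $v_\infty=v$. ∎
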